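# The Price of Stabilization in Kernel Adversarial Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased inference on a parameter defined by two ill-posed conditional moment equations requires estimates of both solutions. Two kernel methods are in common use: the regularized adversarial stabilized (KRAS) estimator and the unstabilized maximal moment (KMMR) estimator. Olivas-Martinez and Rotnitzky (2025) observed that KMMR solves a more ill-posed problem, and conjectured that its debiasing remainder can never converge faster. We disprove the conjecture and determine exactly what stabilization costs. KMMR, with a universal choice of penalty, yields root-$n$ normal inference for all bounded kernels and all positive source exponents. If one solution is unique, neither a source condition nor closedness is needed. For KRAS with Sobolev kernels we obtain the exact worst-case rate at every level of stabilization. With order $\nu$, dimension $d$, the recommended critic penalty and source exponent $\beta\le1$, the remainder can be made negligible if and only if $\beta>2d/(6\nu-d)$. Below this threshold, data-driven tuning, iteration and $\mathcal L^2$ penalties all fail. KRAS can thus be more accurate for both nuisance functions, in both weak error and root mean squared error (RMSE), and less accurate for the target.

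## 1 Introduction

Causal effects identified through instruments or proxies, and means identified through shadow variables, are functionals of the solutions of two adjoint integral equations. Their debiased machine learning (DML) estimators are asymptotically normal when a remainder $R_n$, bilinear in the two estimation errors, is $o_p(n^{-1/2})$.

Adversarial methods estimate each solution by playing it against a critic that looks for violated moments. Stabilized methods subtract the empirical second moment of the critic from its payoff (Dikkala et al., 2020; Ghassami et al., 2022; Bennett et al., 2023). Maximal moment methods do not (Muandet et al., 2020; Mastouri et al., 2021; Park et al., 2024). Stabilization gives fast rates for the weak error, and $R_n$ is usually bounded by a weak error times an RMSE. Recent work on inference has therefore favored it.

Olivas-Martinez and Rotnitzky (2025), hereafter OMR, compared the two approaches in reproducing kernel Hilbert spaces (RKHSs). Their bound for KRAS gives root-$n$ inference when the source exponent is large enough relative to the complexity of the critic. Their Section 6.2 leaves open how the source conditions of KRAS and KMMR correspond, what the weak error of KMMR is, and whether localization improves its RMSE bound. It ends with the conjecture that KMMR cannot outperform KRAS in the rate of $R_n$.

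We make three contributions.

1. We show that the threshold on the source exponent disappears for KMMR.
2. We show that a threshold is unavoidable for KRAS, and we locate it. The upper and lower bounds match for all source exponents in $(0,1]$, across a family of estimators that runs from KRAS to KMMR. The conjecture fails even at a single fixed law.
3. We answer the three other questions in the same range of exponents. The answers confirm that KMMR can be the poorer estimator of the nuisance functions.

The explanation is short. The remainder tests the moment error of one estimator against the error of the other, and the latter belongs to a known RKHS. KMMR controls exactly such tests. Stabilization spreads the critic's attention over many more directions, and so incurs a many-instrument bias that ill-posedness amplifies.

Sections 2 and 3 describe the parameter and its DML estimator. Section 4 places KRAS and KMMR in one family. Section 5 contains the main results. Section 6 compares the nuisance errors and discusses earlier work, and Section 7 lists open problems. Proofs are in the appendices.

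## 2 Target Parameter

We observe independent copies of $O\sim P$, with subvectors $W$ and $Z$ that may overlap. We are given a bounded function $r$ and maps $m(o;g)$ and $\tilde m(o;h)$ that are linear in $g$ and $h$. Define

$$\mathcal Th=\mathbb E\{r(O)h(W)\mid Z\},\qquad \mathcal T^*g=\mathbb E\{r(O)g(Z)\mid W\}.$$

Let $\rho$ and $\tilde\rho$ be the $\mathcal L^2$ Riesz representers of $g\mapsto\mathbb E\,m(O;g)$ and $h\mapsto\mathbb E\,\tilde m(O;h)$. If $h_0$ and $g_0$ solve

$$\mathcal Th=\rho,\qquad \mathcal T^*g=\tilde\rho,\tag{1}$$

the target is $\theta_0=\mathbb E\,\tilde m(O;h_0)=\mathbb E\,m(O;g_0)=\mathbb E(rh_0g_0)$. It does not depend on which solutions are used. As in the comparison made by OMR, we impose no structural zeros.

**Example 1.** For a binary treatment $A$, the choices $r=A$, $m=AYg(Z)$ and $\tilde m=h(W)$ give the proximal counterfactual mean under treatment.

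**Example 2.** The choices $r=1$, $m=Yg(Z)$ and $\tilde m=\tilde Yh(W)$ give a weighted average of a nonparametric instrumental regression. Our lower bounds concern this case.

## 3 Debiased Estimation of $\theta_0$

Let $\phi(O;h,g)=\tilde m(O;h)+m(O;g)-r(O)h(W)g(Z)$. Split the sample into a fixed number of equal folds. The estimator $\hat\theta$ averages $\phi(O_i;\hat h,\hat g)$, with $\hat h$ and $\hat g$ trained outside the fold of $O_i$ (Chernozhukov et al., 2018). Throughout, $n$ is the size of a training sample and $\mathbb E_n$ is its empirical mean.

Let $\bar\phi$ be the full-sample mean of $\phi(O;h_0,g_0)$. Then

$$\hat\theta=\bar\phi+R_n+S_n,\qquad R_n=-\operatorname*{average}_{\text{folds}}\int r\,(\hat h-h_0)(\hat g-g_0)\,dP,\tag{2}$$

where $S_n$ averages the centered fold means of $\phi(\cdot;\hat h,\hat g)-\phi(\cdot;h_0,g_0)$.

We call $\hat\theta$ *asymptotically linear* if $\hat\theta=\bar\phi+o_p(n^{-1/2})$. Under our assumptions $\phi(O;h_0,g_0)$ is bounded, so this implies asymptotic normality when its variance is bounded away from zero.

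## 4 Adversarial Estimation of the Nuisance Functions

Let $\mathcal H$ and $\mathcal G$ be separable RKHSs of functions of $W$ and $Z$, with measurable kernels bounded by one. Each space serves as the critic for the other. For $\gamma\in(0,1]$, set

$$Q_n(h)=\max_{g\in\mathcal G}\Big[\mathbb E_n\{2m(O;g)-2rhg-(1-\gamma)g^2\}-\gamma\|g\|_{\mathcal G}^2\Big],$$

$$\hat h=\operatorname*{arg\,min}_{\|h\|_{\mathcal H}\le B}\ Q_n(h)+\lambda_h\|h\|_{\mathcal H}^2.\tag{3}$$

The estimator $\hat g$ is defined symmetrically, with the same $\gamma$ and a penalty $\lambda_g$.

The value $\gamma=1$ gives KMMR. Every $\gamma<1$ gives KRAS: in the notation of OMR, $\gamma=\lambda_{\mathcal G}/(c^2+\lambda_{\mathcal G})$ and $\lambda_h=4(c^2+\lambda_{\mathcal G})\lambda_{\mathcal H}$.

We measure stabilization by the *degrees of freedom of the critic*. This is a number $N\in[1,1/\gamma]$ such that

$$\|g\|_\infty^2\le N\{(1-\gamma)\|g\|_2^2+\gamma\|g\|_{\mathcal G}^2\}\quad\text{for all }g\in\mathcal G,\tag{4}$$

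and likewise for $\mathcal H$. We write $\alpha=N/n$.

The choice $N=1/\gamma$ is always valid, so $N=1$ for KMMR. For Sobolev spaces of order $\nu>d/2$ on a $d$-dimensional cube or torus, with marginal densities bounded below, one can take $N\asymp\gamma^{-d/(2\nu)}$. OMR recommend $\gamma\asymp\delta_n^2$, where $\delta_n=n^{-\nu/(2\nu+d)}$ is the critical radius. In that case $\alpha\asymp\delta_n^2$.

## 5 Sharp Bounds on the Remainder

The following assumptions involve a fixed constant $M$. The radius in (3) is fixed and satisfies $M<B\le\infty$.

**Assumption 1 (Regularity).** We have $|r|\le M$, $|m(o;g)|\le M\|g\|_{\mathcal G}$ and $\|m(\cdot;g)\|_2\le M\|g\|_2$ for all $g\in\mathcal G$. The same bounds hold for $\tilde m$ on $\mathcal H$.

**Assumption 2 (Realizability).** Equations (1) have solutions in $\mathcal H$ and $\mathcal G$. The solutions $h_0$ and $g_0$ of minimal RKHS norm have norm at most $M$.

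**Assumption 3 (Closedness).** We have $\|\mathcal Th\|_{\mathcal G}\le M\|h\|_{\mathcal H}$ and $\|\mathcal T^*g\|_{\mathcal H}\le M\|g\|_{\mathcal G}$ for all $h\in\mathcal H$ and $g\in\mathcal G$.

By linearity, this is equivalent to the local condition in Assumption 5 of OMR, applied to both equations. For the last assumption, let $\mathcal A:\mathcal H\to\mathcal L^2(P_Z)$ be the restriction of $\mathcal T$.

**Assumption 4 (Source condition).** We have $h_0=(\mathcal A^*\mathcal A)^{\beta_h/2}h^*$ with $\|h^*\|_{\mathcal H}\le M$ and $\beta_h\in(0,1]$. The analogous condition holds for $g_0$ with $\beta_g\in(0,1]$.

This is the source condition that OMR impose on KRAS. We use it for both estimators, so that they are compared on the same model. A larger exponent implies the condition with exponent one, which is where the bounds of OMR saturate.

### 5.1 Upper Bounds

Define $\tau(\lambda)=\max\{\lambda^{1/2},(\gamma\lambda)^{1/4}\}$. For $i\in\{h,g\}$, let

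$$t_i=\sqrt{\alpha/\lambda_i},\qquad b_i=\tau(\lambda_i)^{\beta_i}.$$

**Theorem 1.** *Suppose Assumptions 1–4 hold, $t_i\to0$ and $\lambda_i\log n=O(1)$. Then*

$$\|\hat h-h_0\|_{\mathcal H}=O_p(t_h+b_h),\qquad \|\mathcal T(\hat h-h_0)\|_2=O_p\{\tau(\lambda_h)(t_h+b_h)\},$$

*and likewise for $\hat g$. Moreover, $S_n=o_p(n^{-1/2})$ and*

$$R_n=O_p\Big\{\frac{t_h+t_g+b_h+b_g}{\sqrt n}+\sqrt{\min(\lambda_h,\lambda_g)}\,(t_h^2+b_h)(t_g^2+b_g)\Big\}.\tag{5}$$

*All statements are uniform over laws satisfying the assumptions and (4).*

When $\gamma\asymp\alpha$, the first display recovers the nuisance rates of OMR. The gain is in (5). Its first term is always $o(n^{-1/2})$. Its second term contains $t_i^2$ where a product of nuisance errors would contain $t_i$.

**Corollary 1.** *Under Assumptions 1–4, KMMR with $\lambda_h=\lambda_g=(\log n)/n$ has $R_n=o_p(n^{-1/2})$, and $\hat\theta$ is asymptotically linear, uniformly over the model. This holds for all bounded kernels and all $\beta_h,\beta_g>0$.*

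**Remark 1.** OMR also allow closedness to hold for a critic space $\mathcal G'$ different from $\mathcal G$. In that case, use as critic the RKHS of the average of the two kernels, and do the same for the other equation. Its norm is at most $\sqrt2$ times each of the original norms. The proof uses the equality of the spaces only to bound the critic norm of $\hat g-g_0$ and its components, and symmetrically for $\hat h-h_0$. Corollary 1 therefore extends to this case.

Assumptions 3 and 4 are the hardest to justify in practice. KMMR can do without them.

**Theorem 2.** *Suppose only Assumptions 1 and 2 hold. Use KMMR with $\lambda_h=\lambda_g=c/n$, where $c>0$ is fixed.*

*(a) Uniformly over such laws, $\hat\theta-\theta_0=O_p(n^{-1/2})$.*

*(b) Suppose that $\mathcal H$ and $\mathcal G$ are dense in their $\mathcal L^2$ spaces, and that at least one of the equations (1) has a unique solution in its RKHS. Then $\hat h$ and $\hat g$ are consistent in RKHS norm, $R_n=o_p(n^{-1/2})$, and $\hat\theta$ is asymptotically linear.*

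Part (b) is a statement about each fixed law. We now return to general $\gamma$ and optimize (5). Define

$$a_i=\max\big\{\alpha^{\beta_i/(2+\beta_i)},\ (\alpha\gamma)^{\beta_i/(4+\beta_i)}\big\},\qquad r_n=\sqrt{\alpha\max(a_h,a_g)}\ \min(a_h,a_g).\tag{6}$$

**Corollary 2.** *Suppose Assumptions 1–4 hold and $\alpha\log^2n\to0$. With $\lambda_i=\alpha/a_i$, uniformly over the model,*

$$R_n=O_p(r_n)+o_p(n^{-1/2}),\qquad \hat\theta-\theta_0=O_p(n^{-1/2}+r_n).$$

### 5.2 Lower Bounds

We specialize to Example 2, with $W$ and $Z$ each uniform on the torus $[0,1)^d$. Both spaces have the Sobolev kernel

$$\sum_{j\in\mathbb Z^d}\mu_je^{2\pi i\,j\cdot(x-x')},\qquad \mu_j=\mu_{-j}\asymp(1+|j|)^{-2\nu},\qquad \sum_j\mu_j=1.$$

We take the smallest $N$ in (4), which is

$$N=\sum_js_j\asymp\gamma^{-d/(2\nu)},\qquad s_j=\frac{\mu_j}{(1-\gamma)\mu_j+\gamma}.$$

Let $\mathcal P$ be the set of such laws that satisfy Assumptions 1–4, where $M$ is large enough given the kernel. As in OMR, $B$ is finite.

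The lower bound covers more than (3). Start from $h^{(0)}=0$ and let

$$h^{(k)}\in\operatorname*{arg\,min}_{\|h\|_{\mathcal H}\le B}\ Q_n(h)+\lambda_k\|h-h^{(k-1)}\|_{\mathcal H}^2+\lambda_k'\,\mathbb E_n(h-h^{(k-1)})^2.\tag{7}$$

Let $\mathcal S_h$ be the random set of all iterates obtainable with nonnegative penalties, at most $\log n$ of the $\lambda_k'$ being nonzero. Define $\mathcal S_g$ likewise. These sets contain KRAS, its $\mathcal L^2(\mathbb P_n)$-penalized version, and iterated KRAS with any number of steps.

**Theorem 3.** *Suppose $\alpha\log^2n\to0$ and $\liminf\sqrt n\,r_n>0$. There are $c>0$ and laws $P_n\in\mathcal P$ such that, with $P_n$-probability tending to one,*

$$\int(h-h_0)(g-g_0)\,dP_n\ge c\,r_n\qquad\text{for all }h\in\mathcal S_h,\ g\in\mathcal S_g.$$

*Hence $R_n\le-cr_n$ for every rule that chooses the penalties and stopping times in (7), even a rule that knows $P_n$.*

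Corollary 2 and Theorem 3 show that $r_n$ is the exact price of stabilization.

**Corollary 3.** *Suppose $\alpha\log^2n\to0$. The estimators (7) can be tuned so that $R_n=o_p(n^{-1/2})$ uniformly over $\mathcal P$ if and only if $\sqrt n\,r_n\to0$. If $\sqrt n\,r_n\to\infty$, their best uniform rate for $\theta_0$ is $r_n$.*

*In particular, let $\gamma\asymp\delta_n^2$, $\underline\beta=\min(\beta_h,\beta_g)$ and $\bar\beta=\max(\beta_h,\beta_g)$. Then*

$$r_n\asymp\delta_n^{1+\chi},\qquad \chi=\frac{\underline\beta}{2+\underline\beta}+\frac{2\bar\beta}{2+\bar\beta},$$

*and the remainder can be made negligible if and only if $\chi>d/(2\nu)$.*

The bound of OMR has the strictly smaller number $\bar\beta/(1+\bar\beta)$ in place of $\chi$. For a common exponent $\beta$, their sufficient condition is $\beta>d/(2\nu-d)$. The exact condition is $\beta>2d/(6\nu-d)$ for KRAS, while $\beta>0$ suffices for KMMR. More generally, (6) shows that a level of stabilization works for every $\beta>0$ exactly when $N=n^{o(1)}$.

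The failure of KRAS does not require a drifting sequence of laws.

**Theorem 4.** *Let $0<\beta<2d/(6\nu-d)$ and $\gamma\asymp\delta_n^2$. In the setting of this subsection, there is a single law with $\operatorname{var}\phi(O;h_0,g_0)>0$ that satisfies Assumptions 1–4, with $\beta_h=\beta_g=\beta$ and some $M$, and has the following properties.*

*(a) The KMMR estimator of Corollary 1 is asymptotically linear.*

*(b) For some $\varepsilon>0$, KRAS with any finite $B>M$ and any data-dependent $\lambda_h,\lambda_g\ge0$ satisfies*

$$P\{\sqrt n(\hat\theta-\theta_0)<-n^{\varepsilon}\}\to1,$$

*and the same holds for $\sqrt n\,R_n$.*

This disproves the conjecture of OMR, with the same kernels for both methods and under the assumptions designed for KRAS.

**Remark 2.** The following heuristic is made precise by Lemma 3. The criterion $Q_n$ behaves like its population version plus $\alpha\,\mathbb E\{Y-h(W)\}^2$, which pulls $\hat h$ toward the confounded regression. In a direction where $\mathcal T$ has strength $\sigma$, the resulting bias is about $\alpha/\sigma^2$. A penalty can only exchange this for the shrinkage bias $\sigma^\beta$. At $\sigma=\alpha^{1/(2+\beta)}$ the two biases are equal, and the direction contributes $\sigma^{1+2\beta}$ to $R_n$ under any tuning.

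## 6 Contrasting the Two Estimation Strategies

### 6.1 Source Conditions and Nuisance Errors

Define $C:\mathcal H\to\mathcal G$ by $\langle g,Ch\rangle_{\mathcal G}=\mathbb E(rhg)$. The KMMR source condition with exponent $\beta$ states that $h_0\in\operatorname{ran}(C^*C)^{\beta/2}$.

**Proposition 1.** *Under Assumptions 1 and 3, for $0<\beta\le1$,*

$$\operatorname{ran}(C^*C)^{\beta/2}\subseteq\operatorname{ran}(\mathcal A^*\mathcal A)^{\beta/2}\subseteq\operatorname{ran}(C^*C)^{\beta/4}.$$

*In neither inclusion can the exponent on the right be increased in general.*

Passing from KRAS to KMMR therefore costs at most half of the source exponent. The next result gives the consequences for the nuisance errors, with $\beta=\beta_h$.

**Proposition 2.** *Under Assumptions 1–4, KMMR with $\lambda_h=n^{-2/(2+\beta)}$ satisfies*

$$\|\hat h-h_0\|_2=O_p\big(n^{-\frac{\beta}{4+2\beta}}\big),\qquad \|\mathcal T(\hat h-h_0)\|_2=O_p\big(n^{-\frac{1+\beta}{4+2\beta}}\big).$$

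*For every $\nu$ and finite $B$, there are laws in $\mathcal P$ under which, with probability bounded away from zero, both errors are at least of these orders for all $\lambda_h\ge0$.*

The RMSE rate is that of Park et al. (2024) at KMMR exponent $\beta/2$. The lower bound does not depend on $\nu$, so localization cannot improve it.

KRAS attains weak error $\delta_n$ and RMSE $\delta_n^{\beta/(1+\beta)}$. Both are faster than the KMMR rates when $2\nu/d>1+\beta$. The table gives worst-case rates for $d=\nu=1$ and $\beta_h=\beta_g=1/3$, with the penalties tuned separately for each column.

| Estimator | Weak error | RMSE | Error of $\hat\theta$ |
|---|---|---|---|
| KRAS, $\gamma\asymp\delta_n^2$ | at most $n^{-1/3}$ | at most $n^{-1/12}$ | $n^{-10/21}$ |
| KMMR | $n^{-2/7}$ | $n^{-1/14}$ | $n^{-1/2}$ |

Ranking the methods by either nuisance error gives the wrong ranking for inference.

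### 6.2 Relation to Earlier Work

Bounding the error of a functional by a moment error tested against the opposite function class is an idea of Uehara et al. (2020) and Kallus et al. (2021). They obtained rates for unstabilized estimators under realizability, and Theorem 2(a) is a kernel version of those results. Corollary 1 and Theorem 2(b) add the limit distribution. Related arguments with very small penalties appear in Hirshberg and Wager (2021) for well-posed problems, and in Imbens et al. (2021) for finite-dimensional bridge functions.

Source-condition analyses of inference proceed through products of nuisance errors and require a rate condition. Besides OMR, these include Bennett et al. (2023), Shen et al. (2026), and Tan and Syrgkanis (2026), who choose the penalty from the data. Graham and Rotnitzky (2026) show that such functionals can be Hellinger discontinuous under minimal assumptions. Our uniform statements avoid this by bounding the RKHS norms of both solutions.

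The pull toward least squares in Remark 2 is the classical bias of estimators that use many instruments (Nagar, 1959; Bekker, 1994; Han and Phillips, 2006). Altonji and Segal (1996) found that equal weighting can beat optimal weighting in small samples. Theorems 3 and 4 show that, in an ill-posed problem, the bias survives debiasing and cross-fitting and changes the rate of convergence.

## 7 Discussion

Stabilization can improve the estimation of a nuisance function while harming inference on $\theta_0$. When $\theta_0$ is the goal, our results support KMMR with each critic containing the other hypothesis space and with a penalty close to $1/n$.

Several questions remain. Our lower bounds use periodic Sobolev kernels and compare the methods at fixed kernels. They do not rule out the success of KRAS with a much smoother critic, when closedness holds for that critic. We have not determined the exact KRAS rate for source exponents above one. It would also be useful to know how much of $r_n$ a jackknife correction of $Q_n$ can remove.

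## Appendix A: Proofs of the Main Results

Unsubscripted norms are RKHS or operator norms. We give the notation for the first equation; the second is symmetric. Let $k_W$ and $k_Z$ be the kernel feature vectors, and put

$$\Sigma=\mathbb E(k_Z\otimes k_Z),\quad \Lambda=(1-\gamma)\Sigma+\gamma I,\quad \varphi=\Lambda^{-1/2}k_Z,\quad S=\mathbb E(\varphi\otimes\varphi).$$

Then $\operatorname{tr}\Sigma\le1$, $\Sigma\preceq\Lambda\preceq I$ and $S\preceq I$. By (4), $\|\varphi\|^2\le N$. Define

$$\Gamma=\Lambda^{-1/2}C,\quad \hat\Gamma=\mathbb E_n(r\varphi\otimes k_W),\quad \Delta=\hat\Gamma-\Gamma,\quad \Omega=\big[I+(1-\gamma)\{\mathbb E_n(\varphi\otimes\varphi)-S\}\big]^{-1}.$$

Let $\xi\in\mathcal G$ be the mean-zero vector with $\langle\xi,\Lambda^{1/2}g\rangle=\mathbb E_n\{m(O;g)-rh_0g\}$ for all $g$. Solving the inner maximization gives

$$Q_n(h_0+v)=\langle\xi-\hat\Gamma v,\ \Omega(\xi-\hat\Gamma v)\rangle.\tag{8}$$

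By Assumption 1, $\phi(O;\cdot,\cdot)$ consists of two linear forms and a bilinear form whose coefficients are bounded in Hilbert or Hilbert–Schmidt norm. The centered fold means of these coefficients are $O_p(n^{-1/2})$. Hence, for arbitrary estimators,

$$|S_n|\le O_p(n^{-1/2})\,(e+e^2),\qquad e=\max_{\text{folds}}\big(\|\hat h-h_0\|+\|\hat g-g_0\|\big).\tag{9}$$

The number of folds is fixed, so it suffices to treat one of them.

### Proof of Theorem 1

Consider first $B=\infty$. Drop the subscript $h$, and let $v=\hat h-h_0$ and $D=(\Gamma^*\Gamma+\lambda)^{1/2}$. Define

$$|v|_\lambda=\lambda^{-1/2}\|Dv\|=\big(\|v\|^2+\|\Gamma v\|^2/\lambda\big)^{1/2}.$$

By (8), the normal equation is $(\hat\Gamma^*\Omega\hat\Gamma+\lambda)v=\hat\Gamma^*\Omega\xi-\lambda h_0$.

We have $\|\Gamma D^{-1}\|\le1$ and $\sqrt{\alpha\log n}=t\sqrt{\lambda\log n}=O(t)$. Lemma 1 then gives $\|\Delta D^{-1}\|=O_p(t)$, $\|\Omega-I\|=O_p(t)$ and $\|\xi\|=O_p(t\sqrt\lambda)$. Therefore

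$$D^{-1}(\hat\Gamma^*\Omega\hat\Gamma+\lambda)D^{-1}=I+O_p(t),\qquad D^{-1}\hat\Gamma^*\Omega\xi=D^{-1}\Gamma^*\xi+O_p(t^2\sqrt\lambda).$$

Lemma 2 gives $\|\lambda D^{-1}h_0\|\lesssim b\sqrt\lambda$. Since $t\to0$, it follows that

$$v=v_1+v_2,\qquad v_1=D^{-2}\Gamma^*\xi,\qquad |v_1|_\lambda=O_p(t),\qquad |v_2|_\lambda=O_p(t^2+b).\tag{10}$$

Together with Lemma 2, this proves the two nuisance bounds. It also shows that a constraint with $B>M$ is inactive with probability tending to one. The bound on $S_n$ follows from (9).

The key point is that $Cv_1$ has parametric size, whatever the value of $N$. Indeed, $Cv_1=\Lambda^{1/2}F\xi$, where $F=\Gamma D^{-2}\Gamma^*$ is a deterministic contraction. By Lemma 1,

$$\mathbb E\|Cv_1\|^2\le\mathbb E\|\Sigma^{1/2}F\xi\|^2+\gamma\,\mathbb E\|\xi\|^2\lesssim\frac{\operatorname{tr}\Sigma+\gamma N}{n}\le\frac2n.$$

Decompose $u=\hat g-g_0=u_1+u_2$ in the same way, so that $\|C^*u_1\|=O_p(n^{-1/2})$. Then

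$$\int ruv\,dP=\langle u,Cv_1\rangle+\langle C^*u_1,v_2\rangle+\langle u_2,Cv_2\rangle.$$

By (10), the first two terms are bounded by the first term of (5). Since $\|Cv_2\|\le\|\Gamma v_2\|$, the last term is at most $\sqrt{\lambda_h}\,|u_2|_{\lambda_g}|v_2|_{\lambda_h}$ in absolute value. By symmetry, $\sqrt{\lambda_h}$ may be replaced by $\sqrt{\lambda_g}$. This proves (5). ∎

### Proof of Corollaries 1 and 2

In Corollary 1, $t_i^2=1/\log n$ and $b_i$ is polynomially small. Thus (5) is $O_p\{(n\log n)^{-1/2}\}$.

For Corollary 2, the number $a_i$ in (6) solves $a_i=\tau(\alpha/a_i)^{\beta_i}$. Hence $t_i^2=b_i=a_i\to0$. Also $a_i\ge\alpha^{1/3}$, so $\lambda_i\log n\le\alpha^{2/3}\log n\to0$. The second term of (5) equals $4r_n$. ∎

### Proof of Theorem 2

Here $\Gamma=C$ and $\Omega=I$. Put $\xi_n=\xi/\sqrt\lambda$, $\Delta_n=\Delta/\sqrt\lambda$ and $C_n=C/\sqrt\lambda+\Delta_n$. Let $v_n=\hat h-h_0$ and $w_n=\xi_n-C_nv_n$. Comparing the criterion at $\hat h$ and at $h_0$ gives

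$$\|w_n\|^2+\|h_0+v_n\|^2\le\|\xi_n\|^2+\|h_0\|^2.$$

Since $\|\xi_n\|$ and $\|\Delta_n\|$ are $O_p(1)$, we get $\|v_n\|=O_p(1)$ and $\|Cv_n\|=O_p(n^{-1/2})$. The same holds for $\hat g$. Part (a) follows from (2), (9) and

$$\Big|\int r(\hat g-g_0)v_n\,dP\Big|\le\|\hat g-g_0\|\,\|Cv_n\|.$$

By the same bounds, part (b) follows once the unconstrained estimators are shown to be consistent in norm.

Density implies that $\ker C$ and $\ker C^*$ are the null spaces of $\mathcal T$ and $\mathcal T^*$ in the two RKHSs. Thus $h_0\perp\ker C$, and one of the two null spaces is trivial.

The pair $(\xi_n,\Delta_n)$ converges in distribution, by the central limit theorem in Hilbert space. By Skorokhod's representation theorem, it suffices to treat a deterministic sequence converging in norm to some $(\xi_\infty,\Delta_\infty)$.

The normal equation is $h_0+v_n=C_n^*w_n$. Pairing it with $v_n$ gives

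$$\|v_n\|^2+\|w_n\|^2=\langle\xi_n,w_n\rangle-\langle h_0,v_n\rangle.\tag{11}$$

The sequence $(v_n,w_n)$ is bounded. Take any subsequence on which it converges weakly, to $(v,w)$ say. Both $Cv_n/\sqrt\lambda$ and $C^*w_n/\sqrt\lambda$ are bounded, so $Cv=0$ and $C^*w=0$. In particular $\langle h_0,v\rangle=0$, and one of $v,w$ is zero.

Pairing the definition of $w_n$ with $w$ and passing to the limit gives

$$\|w\|^2=\langle\xi_\infty,w\rangle-\langle\Delta_\infty v,w\rangle=\langle\xi_\infty,w\rangle.$$

By (11) and weak lower semicontinuity of the norm, $\limsup\|v_n\|^2\le\langle\xi_\infty,w\rangle-\|w\|^2=0$. The argument for $\hat g$ is identical. ∎

### Fourier Notation for the Lower Bounds

Let $e_0=1$ and $e_j(x)=\sqrt2\cos(2\pi jx_1)$ for $j\ge1$. Write $\mu_j$ and $s_j$ for the values at frequency $(j,0,\dots,0)$, and put $f_{[j]}=\langle f,e_j\rangle_2$. Then

$$\langle f,e_j\rangle_{\mathcal H}=f_{[j]}/\mu_j,\qquad |f_{[j]}|\le\sqrt{\mu_j}\,\|f\|,\qquad \mu_j\le s_j\le\min(1,\mu_j/\gamma).$$

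In every construction below, the range of $\mathcal T$ lies in the closed span of the $e_j$. Therefore

$$\langle\Gamma f,\Gamma v\rangle=\sum_{j\ge0}s_j(\mathcal Tf)_{[j]}(\mathcal Tv)_{[j]}.$$

Half the derivative of $Q_n$ at $h_0+v$ in the direction $f$ is

$$\partial_f(v)=\langle\hat\Gamma f,\Omega(\hat\Gamma v-\xi)\rangle.$$

### Proof of Theorem 3

**Step 1: Scales.** By symmetry, assume $a_h\ge a_g$. Put $\sigma_i=\sqrt{\alpha/a_i}$ and $\tau_i=\tau(\sigma_i^2)$. Then

$$a_i=\tau_i^{\beta_i},\qquad \tau_i^2=\sigma_i\max(\sigma_i,\sqrt\gamma),\qquad r_n=\sigma_ha_ha_g.$$

The sequence $nr_n^2=Na_ha_g^2$ is bounded below and $a_h\to0$. Hence $Na_g^2\to\infty$, and so $\sqrt\gamma\le N^{-1/2}=o(a_g)$. Also $\sigma_h\le\sigma_g\le\tau_g\le a_g$. For large $n$ it follows that

$$\tau_h^2\le\sigma_ha_g,\qquad \tau_g^2\le\sigma_ga_g\le\sigma_ha_h.\tag{12}$$

**Step 2: The law.** Fix a small $\kappa\in(0,1)$, to be chosen in terms of $B$ and the kernel. Implicit constants below do not depend on $\kappa$. Choose integers $J_h,J_g\ge2$ with $\mu_{J_i}\asymp\kappa^2\tau_i^2$. Let $(W,Z)$ have density

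$$1+\sigma_he_1(w)e_1(z)+\kappa\tau_he_1(w)e_{J_h}(z)+\kappa\tau_ge_{J_g}(w)e_1(z).$$

This is positive for large $n$ and has uniform marginals. Set $h_0=\kappa a_he_1$, $g_0=\kappa a_ge_1$, and

$$Y=h_0(W)+\mathcal Te_1(Z)-e_1(W),\qquad \tilde Y=g_0(Z)+\mathcal T^*e_1(W)-e_1(Z).$$

The outcomes are bounded, and $h_0,g_0$ solve (1). Moreover,

$$\mathcal Tv=v_{[0]}+(\sigma_hv_{[1]}+\kappa\tau_gv_{[J_g]})e_1+\kappa\tau_hv_{[1]}e_{J_h}.$$

The choice of $J_h$ gives $\|\mathcal Tv\|_{\mathcal G}\lesssim\|v\|$, which is closedness.

Next, $\mathcal A^*e_{J_h}=\kappa\tau_h\mu_1e_1$. Thus $e_1$ has a preimage under $(\mathcal A^*\mathcal A)^{1/2}$ of norm at most $(\kappa\tau_h\mu_1)^{-1}$. By Hölder's inequality for the spectral measure, it has a preimage under $(\mathcal A^*\mathcal A)^{\beta_h/2}$ of norm $\lesssim(\kappa\tau_h)^{-\beta_h}$. So $h_0$ is the minimal-norm solution and satisfies Assumption 4. The second equation is handled in the same way, and $P_n\in\mathcal P$.

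**Step 3: The derivative of the criterion.** Let $h=h_0+v\in\mathcal S_h$. All bounds below are uniform in $h$.

Since $\min(\tau_h^2,\tau_h^4/\gamma)\le\sigma_h^2$, we have $\|\Gamma e_1\|\lesssim\sigma_h$. Hence $\|\Gamma h_0\|\lesssim\sigma_ha_h\le\sqrt\alpha$. No step of (7) increases $Q_n$, so $Q_n(h)\le Q_n(0)$. Lemma 1 then gives $\|\Gamma v\|=O_p(\sqrt\alpha)$.

Apply Lemma 3 with $k=3$ and $f=e_1$. Its error is

$$O_p\big(\sigma_h/\sqrt n+\alpha\sigma_h\sqrt{\log n}\big)=o_p(\alpha),$$

because $Na_h\to\infty$ and $\sigma_h^2\le\alpha^{2/3}$. With $\epsilon=Y-h_0(W)$, we have $\mathbb E\{e_1(W)\epsilon\}=\|\mathcal Te_1\|_2^2-1\to-1$. Thus

$$\partial_{e_1}(v)=d_hv_{[1]}+s_1\sigma_h\kappa\tau_gv_{[J_g]}+\alpha\{1+o_p(1)\},\qquad d_h=\|\Gamma e_1\|^2+\alpha\lesssim\sigma_h^2.$$

Now $|v_{[J_g]}|\lesssim B\kappa\tau_g$, so by (12) the middle term is $O(B\kappa^2\alpha)$. Take $\kappa$ small enough that this is at most $\alpha/4$ in absolute value and that $d_h\kappa a_h\le\alpha/2$. With probability tending to one,

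$$\partial_{e_1}(v)\ge d_h(v_{[1]}+\kappa a_h)=d_hh_{[1]}.\tag{13}$$

The same argument applies to $g=g_0+u\in\mathcal S_g$, with $\sigma_g$ and $a_g$ in the bounds. There the middle term is $s_1\sigma_h\kappa\tau_hu_{[J_h]}$, which is again $O(B\kappa^2\alpha)$ by (12).

**Step 4: Every iterate misses the signal.** Put

$$\zeta=2B\max_{j\in\{0,1\}}\|(\mathbb E_n-\mathbb E)\{e_j(W)k_W\}\|=O_p(n^{-1/2}).$$

Let $x_k=h^{(k)}_{[1]}$, and let $\lambda_k''\ge0$ be the multiplier of the norm constraint in (7). The first-order condition in the direction $e_1$ is

$$\partial_{e_1}(h^{(k)}-h_0)+\frac{\lambda_k}{\mu_1}(x_k-x_{k-1})+\lambda_k'(x_k-x_{k-1}+\zeta_k)+\frac{\lambda_k''}{\mu_1}x_k=0,\qquad |\zeta_k|\le\zeta.$$

Suppose $x_k>\max\{0,\ x_{k-1}+\zeta\,1(\lambda_k'>0)\}$. Then the first term is positive by (13) and the others are nonnegative, which is impossible. By induction, $x_k\le\zeta\log n$ for every $k$.

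Since $(\log n)/\sqrt n\le N^{-1/2}=o(a_g)$, with probability tending to one

$$v_{[1]}\le-\kappa a_h/2,\qquad u_{[1]}\le-\kappa a_g/2.\tag{14}$$

In the direction $e_0$, Lemma 3 gives $\partial_{e_0}(v)=(s_0+\alpha)h_{[0]}+O_p(n^{-1/2}+\alpha\sqrt{\log n})$. The same induction, applied to both signs, shows that $v_{[0]}$ and $u_{[0]}$ are $O_p(n^{-1/2}\log n+\alpha\sqrt{\log n})$. As $r_n\gtrsim n^{-1/2}$ and $r_n\ge\alpha$, their product is $o_p(r_n)$.

**Step 5: The remainder.** We have

$$\int uv\,dP_n=u_{[0]}v_{[0]}+\sigma_hu_{[1]}v_{[1]}+\kappa\tau_hu_{[J_h]}v_{[1]}+\kappa\tau_gu_{[1]}v_{[J_g]}.$$

By (12) and (14), the last two terms are bounded in absolute value by a constant times

$$B\kappa^2\sigma_h\big(a_g|v_{[1]}|+a_h|u_{[1]}|\big)\le4B\kappa\,\sigma_hu_{[1]}v_{[1]}.$$

For small $\kappa$, the integral is therefore at least $\tfrac12\sigma_hu_{[1]}v_{[1]}-o_p(r_n)\ge\kappa^2r_n/8-o_p(r_n)$. ∎

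### Proof of Corollary 3

Sufficiency and the upper rate follow from Corollary 2. For necessity, apply Theorem 3 along a subsequence on which $\sqrt n\,r_n$ is bounded below. Since $B$ is finite, (2) and (9) give $\hat\theta-\theta_0=R_n+O_p(n^{-1/2})$, which yields the lower rate.

If $\gamma\asymp\alpha\asymp\delta_n^2$, the first entry of the maximum in (6) dominates. Substitution gives $r_n\asymp\delta_n^{1+\chi}$ and the stated threshold. ∎

### Proof of Theorem 4

Choose $b$ with $\beta<b<2d/(6\nu-d)$, and note that $b<1$. Let $\sigma_j=4^{-j}$, and let $(W,Z)$ have density $\sum_{j\ge0}\sigma_je_j(w)e_j(z)$, which is at least $1/3$. Put

$$h_0=g_0=\sum_{j\ge0}\sigma_j^be_j,\qquad \psi=\sum_{j\ge1}j^{-2}e_j.$$

With $\varsigma$ an independent symmetric sign, let

$$Y=h_0(W)+\mathcal T\psi(Z)-\psi(W)+\varsigma,\qquad \tilde Y=g_0(Z)+\mathcal T^*\psi(W)-\psi(Z).$$

Since $\mathcal Te_j=\sigma_je_j$, Assumptions 1–3 hold. Assumption 4 holds because $\sum_j\sigma_j^{2(b-\beta)}\mu_j^{-1-\beta}<\infty$. The sign $\varsigma$ contributes $\|g_0\|_2^2>0$ to the variance of $\phi$. Part (a) follows from Corollary 1.

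For part (b), absorb the multiplier of the norm constraint into the penalty. Every KRAS estimate $h_0+v$ then minimizes $Q_n+\lambda\|\cdot\|^2$ over $\mathcal H$ for some $\lambda\ge0$, and $\|v\|\le2B$. Put $\omega=\sqrt{\alpha+\lambda}$. Comparison with $h_0$ and Lemma 1 give $\|\Gamma v\|\le O_p(1)\,\omega$, uniformly in $\lambda$.

Below, $\ell$ denotes a power of $\log n$ that may change from line to line. The statements hold with probability tending to one, simultaneously for all $\lambda$ and all $0\le j\le J=\lceil\log n\rceil$.

Let $c_0=0$ and $c_j=j^{-2}(1-\sigma_j^2)$, so that $\mathbb E\{e_j(W)\epsilon\}=-c_j$. Lemma 3 with $k=J+1$ turns the first-order condition into

$$(s_j\sigma_j^2+\alpha+\lambda/\mu_j)\,v_{[j]}=-\lambda\sigma_j^b/\mu_j-\alpha c_j+E_j,$$

where

$$|E_j|\le\ell\big\{n^{-1/2}(\sigma_j+\omega)+\sqrt\alpha(\sigma_j+\sqrt\alpha)\,\omega\big\}\le\frac{\lambda\sigma_j^b}{2\mu_j}+\ell\,(n^{-1/2}+\alpha)(\sigma_j+\omega).$$

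The second inequality uses $\ell\sqrt{\alpha\lambda}\le(\lambda+\ell^2\alpha)/2$ and $\sigma_j\le\sigma_j^b/\mu_j$.

The coefficient of $v_{[j]}$ is at least $\mu_j(\sigma_j^2+\omega^2)$, and $1/\mu_j\le\ell$. Splitting $E_j$ according to the two terms of its bound, we can write $v_{[j]}=-x_j+y_j$, where

$$\min\Big\{\frac{\sigma_j^b}{2},\frac{\alpha c_j}{\sigma_j^2+\alpha}\Big\}\le x_j\le\frac32,\qquad \sigma_j|y_j|\le\ell\,(n^{-1/2}+\alpha).$$

Likewise $u_{[j]}=-x_j'+y_j'$ for $u=\hat g-g_0$. The indices above $J$ contribute $O(1/n)$ to $\int uv\,dP=\sum_j\sigma_ju_{[j]}v_{[j]}$. Hence

$$\int uv\,dP\ge\sum_{j\le J}\sigma_jx_jx_j'-\ell\,(n^{-1/2}+\alpha).$$

Every summand is nonnegative. The one with $\sigma_j\asymp\alpha^{1/(2+b)}$ is at least $\alpha^{(1+2b)/(2+b)}/\ell$. Since $\alpha\asymp n^{-2\nu/(2\nu+d)}$, the choice of $b$ makes this exceed both $n^{-1/2}$ and $\alpha$ by a power of $n$. The conclusion follows from (2) and (9). ∎

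### Proof of Proposition 1

We have $\|Cv\|\le\|\mathcal Av\|_2$. By closedness,

$$\|\mathcal A^*\mathcal Av\|=\sup_{\|h\|\le1}\langle\mathcal Th,Cv\rangle_{\mathcal G}\le M\|Cv\|.$$

Thus $C^*C\preceq\mathcal A^*\mathcal A$ and $(\mathcal A^*\mathcal A)^2\preceq M^2C^*C$. Powers in $(0,1]$ are operator monotone, so

$$(C^*C)^\beta\preceq(\mathcal A^*\mathcal A)^\beta\preceq M^\beta(C^*C)^{\beta/2}.$$

The inclusions follow because $FF^*\preceq c\,GG^*$ implies $\operatorname{ran}F\subseteq\operatorname{ran}G$ (Douglas, 1966).

If $W=Z$ on the torus, then $C^*C=(\mathcal A^*\mathcal A)^2$, and the second inclusion is sharp. For the law in Theorem 4, the two operators have eigenvalues $16^{-j}\mu_j^2$ and $16^{-j}\mu_j$. These differ only by a polynomial factor, so the first inclusion is sharp. ∎

### Proof of Proposition 2

Put $\tau=n^{-1/(4+2\beta)}$. The upper bounds follow from Theorem 1, since $\tau(\lambda_h)=\tau$ and $t_h=b_h=\tau^\beta$.

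For the lower bounds, let $\sigma=\tau^2$ and $a=\tau^\beta$, so that $\sigma a=n^{-1/2}$. Choose $J$ with $\mu_J\asymp\tau^2$. Take the density $1+e_1(w)\{\sigma e_1(z)+\tau e_J(z)\}$, and set $h_0=ae_1$, $Y=h_0(W)+\varsigma$ and $\tilde Y=0$. As in Step 2 above, this law belongs to $\mathcal P$. Also $\|Ce_1\|\asymp\sigma$.

Every KMMR estimate $h=h_0+v$ has $Q_n(h)\le Q_n(0)=O_p(1/n)$. Therefore

$$\partial_{e_1}(v)=\|Ce_1\|^2v_{[1]}+\langle Ce_1,\Delta v\rangle-\langle Ce_1,\xi\rangle+O_p(1/n).$$

The event $\|\Delta\|\le2/\sqrt n$ has probability at least $3/4$ and depends only on the $(W_i,Z_i)$. On it, the second term is $O(\sigma/\sqrt n)$. Given the $(W_i,Z_i)$, the variable $\sqrt n\langle Ce_1,\xi\rangle/\sigma$ is asymptotically normal with mean zero and variance $\mu_1^2$. It thus falls below any fixed constant with probability bounded away from zero.

Since $\sigma/\sqrt n=\sigma^2a\gg1/n$, with such probability $\partial_{e_1}(v)\ge\|Ce_1\|^2h_{[1]}$ for all $\lambda_h$. The first-order condition then forces $h_{[1]}\le0$. Hence $\|v\|_2\ge a$ and $\|\mathcal Tv\|_2\ge\tau a$. ∎

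## Appendix B: Supporting Lemmas

**Lemma 1.** *Suppose Assumptions 1 and 2 hold and $\eta=\sqrt{\alpha\log n}\to0$. Then $\mathbb E(\xi\otimes\xi)\preceq cS/n$ for a constant $c$ depending only on $M$, and*

$$\mathbb E\|\xi\|^2+\mathbb E\|\Delta\|_{\rm HS}^2\lesssim\alpha,\qquad \|\Omega-I\|=O_p(\eta).$$

*Consequently, uniformly over $v$ in any fixed ball, each of $Q_n(h_0+v)^{1/2}$ and $\|\Gamma v\|$ is at most twice the other plus $O_p(\sqrt\alpha)$.*

*Proof.* The variance of $m(O;g)-rh_0g$ is $\lesssim\|g\|_2^2=\langle g,\Sigma g\rangle$, which gives the covariance bound. The moment bounds follow from $\operatorname{tr}S\le N$ and $\|r\varphi\otimes k_W\|_{\rm HS}^2\le M^2N$.

For i.i.d. vectors with $\|\varphi\|^2\le N$ and $\|S\|\le1$, Lemma 1 of Oliveira (2010) gives a universal $c'>0$ such that

$$P\{\|\mathbb E_n(\varphi\otimes\varphi)-S\|>x\}\le4n^2\exp(-c'nx^2/N),\qquad 0<x\le1.$$

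This bound is free of the dimension, so it extends to separable Hilbert spaces by projection. It yields the claim about $\Omega$. The last statement follows from (8). ∎

**Lemma 2.** *Under Assumptions 1–4, for all $v\in\mathcal H$,*

$$\|\mathcal Tv\|_2\lesssim\tau(\lambda)|v|_\lambda,\qquad |\langle h_0,v\rangle|\lesssim\tau(\lambda)^{\beta_h}|v|_\lambda.$$

*Proof.* Let $f=\mathcal Tv\in\mathcal G$. By closedness,

$$\|f\|_2^2=\langle\Lambda^{1/2}f,\Gamma v\rangle\le\big(\|f\|_2+M\sqrt\gamma\,\|v\|\big)\sqrt\lambda\,|v|_\lambda.$$

Solving this quadratic inequality gives the first bound. The source condition and Hölder's inequality for the spectral measure give $|\langle h_0,v\rangle|\le M\|\mathcal Tv\|_2^{\beta_h}\|v\|^{1-\beta_h}$. The second bound follows. ∎

**Lemma 3.** *In the setting of Section 5.2, let $\epsilon=Y-h_0(W)$ and suppose $\eta\to0$. Suppose $\Gamma$ has at most $k$ singular values above $n^{-1/2}$, where $k\ge1$. Fix $f\in\mathcal H$ with $\|f\|_\infty\le2$. Then, simultaneously for all $\|v\|\le2B$,*

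$$\Big|\partial_f(v)-\langle\Gamma f,\Gamma v\rangle-\alpha\,\mathbb E[f(W)\{v(W)-\epsilon\}]\Big|\le UV_f\Big\{\sqrt{k/n}\,(p+q)+\eta pq\Big\},$$

*where $p=\|\Gamma f\|+\sqrt\alpha$ and $q=\|\Gamma v\|+\sqrt\alpha$. Here $U=O_p(1)$ does not depend on $f$, and $\mathbb EV_f^2\lesssim1$.*

In particular, the maximum of $UV_f$ over $O(\log n)$ functions $f$ is $O_p(\sqrt{\log n})$.

*Proof.* By translation invariance, $\|\varphi\|^2=N$ identically. Let $\bar v=(v,1)\in\mathcal H\oplus\mathbb R$. Let $X_i$ and $L_i$ be the centered versions of $f(W_i)\varphi_i$ and $\varphi_i\otimes(k_{W_i},-\epsilon_i)$. Then

$$\Delta f=\mathbb E_nX,\qquad \Delta v-\xi=(\mathbb E_nL)\bar v.$$

Also $\|X_i\|^2+\|L_i\|_{\rm HS}^2\lesssim N$ and $\mathbb E(X\otimes X)\preceq4I$.

Replacing $\Omega$ by $I$ in $\partial_f(v)$ costs at most $\|\Omega-I\|\,\|\hat\Gamma f\|\,\|\hat\Gamma v-\xi\|$. By Lemma 1 and $\mathbb E\|\Delta f\|^2\le4\alpha$, this has the form $UV_f\eta pq$. What remains is

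$$\langle\Gamma f,\Gamma v\rangle+\langle(\mathbb E_nL)^*\Gamma f,\bar v\rangle+\langle\Delta f,\Gamma v\rangle+\langle G,\bar v\rangle,\qquad G=n^{-2}\sum_{i,j}L_j^*X_i.$$

For the second term, $S\preceq I$ gives $\mathbb E\|(\mathbb E_nL)^*\Gamma f\|^2\lesssim\|\Gamma f\|^2/n$.

For the third, let $\Pi$ project onto the left singular vectors of $\Gamma$ with singular values above $n^{-1/2}$. Then

$$|\langle\Delta f,\Gamma v\rangle|\le q\|\Pi\Delta f\|+2Bn^{-1/2}\|\Delta f\|,\qquad \mathbb E\|\Pi\Delta f\|^2\le4k/n.$$

For the fourth, only the terms with $i=j$ have nonzero mean, and

$$\langle\mathbb EG,\bar v\rangle=\alpha\,\mathbb E[f(W)\{v(W)-\epsilon\}]-\langle\Gamma f,\Gamma v\rangle/n.$$

The last term here is $O(p/n)$. The diagonal part of $G$ has variance $\lesssim N^2/n^3$. Off-diagonal terms are orthogonal unless they involve the same pair of indices, and $\mathbb E\|L_2^*X_1\|^2\le4\,\mathbb E\|L_2\|_{\rm HS}^2\lesssim N$. Hence $\mathbb E\|G-\mathbb EG\|^2\lesssim N/n^2\le p^2/n$. Collecting these bounds proves the lemma. ∎
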